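# Gradient Flow on Group Composition Is Exactly Solvable and Learns in Constant Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a two-layer quadratic network is trained on the multiplication table of a finite group $G$, each neuron ends up carrying one irreducible representation. We ask whether this feature can be read off from the initial weights, and how long it takes to appear. We identify the small-logit gradient flow with a matrix three-wave system and solve it for every group and every initialization. To each representation we attach a compact operator that is linear in the weights. Its eigenvalues evolve exactly like the Fourier magnitudes of a phase-aligned Abelian neuron. The representation with the largest positive eigenvalue wins, and the learned rank-one factors are the values of the eigenfunction at three points. We then prove that, from random initialization, a neuron converges in a time bounded independently of $G$. For large non-Abelian simple groups there is a cutoff: the overlap with the final feature jumps from zero to one at a universal time, which is given by a flow of free circular elements.

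## 1 Introduction

A theory of feature learning should say which features can be learned, which of them a given run will learn, and when. For group composition, He et al. (2026b) address the first point. They show that almost every neuron converges to a single irreducible representation (irrep), with low-rank Fourier coefficients that are aligned across layers. Their proof excludes all other equilibria, so it neither names the irrep nor gives a rate.

They obtain more in a special case. Suppose that the group is Abelian and that the layers start with equal Fourier magnitudes and aligned phases. Then the largest magnitude wins, exponentially fast, and they call it the neuron's *lottery ticket*. Such initializations have measure zero. In general each irrep holds three non-commuting matrices, which are neither balanced nor aligned, and their sizes do not determine the outcome. This raises the following question:

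> *Does every neuron, on every finite group, hold a lottery ticket that can be computed from its initial weights by linear algebra? And how long does the draw take?*

**Main Contributions.** We answer both parts for the flow studied by He et al. (2026b). The network has width $M$ and output scale $a$, and time is measured in units of $M/(2a)$.

**Informal Theorem** (Theorems 4.1–4.4). *For each non-trivial irrep $\rho$ there is an explicit compact operator $K_\rho$, real-linear in the weights of a neuron, with the following properties.*

*(i) **(Exact Solution).** The eigenvalues of the operators $K_\rho$ obey a closed system $\partial_s\lambda=\lambda^2-E\lambda$, where $E$ is a weighted sum of their cubes. The whole trajectory is given by the resolvents of the initial operators.*

*(ii) **(Lottery Ticket).** The irrep whose initial operator has the largest positive eigenvalue is learned. The eigenfunction gives the limiting weights.*

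*(iii) **(Constant Time).** With probability $1-\delta$, a randomly initialized neuron is within $\varepsilon$ of its limit after time $C_\delta+\sqrt2\,|G|^{-1/4}\log(1/\varepsilon)$. The constant $C_\delta$ does not depend on $G$.*

*(iv) **(Cutoff).** There is a constant $s_*\in(0,\infty)$ such that, along the non-Abelian finite simple groups, the overlap of a neuron with its limit tends to $0$ before time $s_*$ and to $1$ after it.*

To our knowledge, (iii) is the first convergence-time bound for this flow on non-Abelian groups. Part (iv) shows that its order is optimal.

### 1.1 Related Work

**Selection of Group Features.** Tian (2025) and Marchetti et al. (2026) characterize the maximizers of related single-neuron objectives. Kunin et al. (2025) describe the stepwise activation of neurons, and He et al. (2026a) study the lottery ticket for modular addition. The closest quantitative work is that of Yarotsky et al. (2026). They treat diagonal tensors, which include modular addition with complex weights, and rank the scalar sectors by the blow-up times of an isolated flow. We use the same kind of ranking. Our sectors are matrix algebras of unbounded size, where their scalar integral for the blow-up time is unavailable.

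**Exact Training Dynamics.** Saxe et al. (2014) solve linear networks from decoupled initializations, and Dominé et al. (2024) solve two-layer linear networks whose imbalance is a multiple of the identity. Chen and Luo (2024) prove blow-up for the early dynamics of three-layer networks. Our flow couples three matrices, and we assume nothing about their initial values.

**Integrable Systems.** The integrability of equations of three-wave type is classical (Manakov, 1976; Mikhailov and Sokolov, 2000). So is the link between poles and theta divisors for Nahm's equations (Hitchin, 1983). Our proof of Theorem 4.1 adapts Hitchin (2017, Theorem 1), who realizes the Nahm flow as a linear family of $\bar\partial$-operators. We contribute the connection with feature learning, an operator for which the learned feature is a conserved quantity, and the estimates that are uniform in the dimension. These estimates borrow the comparison argument of Keller (1957) and Osserman (1957), and the idea of smoothed analysis (Spielman and Teng, 2004).

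### 1.2 Summary of Notation

We write $n=|G|\ge2$. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $|\cdot|$ denote the operator, Frobenius and Euclidean norms. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. For a triple of matrices, $\|q\|$ is the largest of the three operator norms. An isometry is a matrix with orthonormal columns. The constants $C,c>0$ may change from line to line, and never depend on $G$ or on matrix sizes.

## 2 Group Composition as a Three-Wave System

**Network and Training.** The network of He et al. (2026b) has logits $\frac aM\sum_{i\le M}\xi_i\cdot(\theta_i^1(g_1)+\theta_i^2(g_2))^2$. In their Stage I, each of $\theta^1_i,\theta^2_i,\xi_i\in\mathbb R^G$ follows projected gradient flow on the unit sphere. Like their convergence theorem, all our results concern the small-logit approximation of the cross-entropy risk. Up to an additive constant, this risk equals $-\frac{2a}{M}\sum_iE(\Theta_i)$, where $\Theta=(\theta^1,\theta^2,\xi)$ and

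$$E(\Theta)=\sum_{g_1,g_2}\theta^1(g_1)\theta^2(g_2)\xi(g_1g_2)-\frac1n\Big(\sum\theta^1\Big)\Big(\sum\theta^2\Big)\Big(\sum\xi\Big).$$

The neurons therefore decouple, and we follow one of them. In the time $s=2a\,t_{\rm train}/M$,

$$\partial_s\nu=\nabla_\nu E(\Theta)-E(\Theta)\,\nu,\qquad \nu\in\{\theta^1,\theta^2,\xi\}.\tag{2.1}$$

*Random initialization* means that the three layers are independent and uniform on the sphere.

**Removing the Constraint.** Let $\dot X=\nabla E(X)$ with $X(0)=\Theta(0)$. Since $E$ is trilinear, the three layers of $X$ keep a common norm $r(t)$, and $\dot r=E(X)/r$. Differentiation gives

$$\Theta(s(t))=X(t)/r(t),\qquad s(t)=\int_0^tr.\tag{2.2}$$

Put $\rho(\nu)=\sum_g\nu(g)\rho(g)$. For a non-trivial unitary irrep $\rho$ of dimension $d_\rho$, set $q_{12}=\rho(X^1)$, $q_{23}=\rho(X^2)$, $q_{13}=\rho(X^3)$ and $q_{ji}=q_{ij}^*$. The gradients of $E$ are centered convolutions. Hence the trivial coefficients of $X$ are constant, and each triple $q=q_\rho$ solves

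$$\dot q_{ij}=q_{ik}q_{kj},\qquad\{i,j,k\}=\{1,2,3\}.\tag{2.3}$$

We write $q(t)$ for the solution starting at $q$, and $T(q)\in(0,\infty]$ for its blow-up time.

**Real Blocks.** We call a pair of conjugate non-trivial irreps, or a self-conjugate one, a *block*. On real functions, $\rho$ takes values in a matrix algebra $M_m(\mathbb K)$, where $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$ has real dimension $\beta$. Here $m=d_\rho$, except that $m=d_\rho/2$ when $\mathbb K=\mathbb H$. With ranks and norms taken over $\mathbb K$, Plancherel's identity reads

$$|\nu|^2=\frac1n\Big(\sum\nu\Big)^2+\sum_{\text{blocks}}w_\rho\|\rho(\nu)\|_{\rm F}^2,\qquad w_\rho=\frac{\beta m}{n}.\tag{2.4}$$

Note that $\sum w_\rho m_\rho=1-1/n$ and $n^{-1}\le w_\rho\le2n^{-1/2}$.

## 3 Warmup: The Ticket of an Aligned Neuron

For scalars $q_{ij}=\alpha>0$, equation (2.3) reads $\dot\alpha=\alpha^2$, so $T=1/\alpha$. This is the Abelian lottery ticket. However, the triple $(\alpha,\alpha,-\alpha)$ has the same magnitudes and decays to zero. We need a substitute for $\alpha$ that also sees phases and matrix structure.

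**The Ticket Operator.** Let $\mathsf D$ be the unit disc, and let $\mathcal Cf(z)=\frac1\pi\int_{\mathsf D}\frac{f(\zeta)}{z-\zeta}\,d^2\zeta$ be the Cauchy transform. For a triple of complex $d\times d$ matrices, define

$$A(q;z)=\begin{pmatrix}0&z\,q_{12}&z(1-z)\,q_{13}\\-(1-z)\,q_{21}&0&-z(1-z)\,q_{23}\\(1-z)\,q_{31}&-z\,q_{32}&0\end{pmatrix},\qquad K(q)\psi=\mathcal C(A\psi).$$

The operator $K(q)$ acts on $L^2(\mathsf D;\mathbb C^{3d})$. The **ticket** $\Lambda(q)$ is its largest positive eigenvalue, or $0$ if it has none.

We use standard facts about $\mathcal C$ (Astala et al., 2009, Chapter 4).

- $\mathcal Cf$ is the unique solution of $\bar\partial\psi=f\mathbf 1_{\mathsf D}$ on the plane that vanishes at infinity.
- $\mathcal C$ maps $L^2(\mathsf D)$ boundedly into $W^{1,2}(\mathsf D)\subset L^4(\mathsf D)$. Hence $K$ is compact and $K^3$ is of trace class.
- $\mathcal C$ maps $L^4(\mathsf D)$ boundedly into the bounded continuous functions on the plane.

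Thus every $\psi$ in the range of $K^2$ has a well-defined **readout**

$$\operatorname{ev}\psi=\Big(\psi_1(0),\ -\psi_2(1),\ \lim_{z\to\infty}z\psi_3(z)\Big)\in(\mathbb C^d)^3.$$

We write $h=\mathcal C1$, which equals $\bar z$ on $\mathsf D$ and $1/z$ outside it. Also, $\mathcal Cz=zh-1$.

**Lemma 3.1.** *Let $q_{ij}=U_iU_j^*$ with isometries $U_i\in\mathbb C^{d\times k}$. The range $\mathcal V_*$ of $K^3$ has dimension $k$, and $K$ is the identity on it. The readout maps $\mathcal V_*$ isomorphically onto $\{(U_1\zeta,U_2\zeta,U_3\zeta):\zeta\in\mathbb C^k\}$.*

*Proof.* In the coordinates $U_j^*\psi_j$, the operator consists of $k$ copies of the scalar case $q_{ij}=1$, and it vanishes on the orthogonal complement. In the scalar case the columns of $A$ sum to zero, so every $\psi=Kf$ satisfies $\psi_1+\psi_2+\psi_3=0$. For such $\psi$,

$$A\psi=\chi(\psi)\,\mathbf n,\qquad\chi(\psi)=(1-z)\psi_1-z\psi_2,\qquad\mathbf n=(-z,\,z-1,\,1).$$

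Since $\chi(\mathbf n)=0$, the function $\chi(K^2f)$ is entire and bounded, hence constant. So $K^3f$ is a multiple of

$$\psi^0=\mathcal C\mathbf n=\big(1-zh,\ (z-1)h-1,\ h\big).$$

Finally, $\chi(\psi^0)=1$, so $K\psi^0=\psi^0$, and $\operatorname{ev}\psi^0=(1,1,1)$. ∎

For the aligned scalar triple, therefore, $\alpha$ is the only nonzero eigenvalue of $K$. The next section shows that the eigenvalues play the same role in general.

## 4 Main Results for General Groups

### 4.1 What a Neuron Learns

**Theorem 4.1.** *Let $q$ be any triple of complex $d\times d$ matrices, and let $K=K(q)$.*

*(i) (Spectral Dynamics). $T(q)=1/\Lambda(q)$. For $t<T(q)$, the operator $K(q(t))$ is similar to $K(1-tK)^{-1}$.*

*(ii) (Trajectory). For $t<T(q)$, let the matrix function $\Psi_t$ solve $\Psi_t=I+tK\Psi_t$. Let $\Gamma_t$ consist of the first block row of $\Psi_t(0)$, the second of $\Psi_t(1)$ and the third of $\Psi_t(\infty)=I$. Then*

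$$A(q(t);z)=\Gamma_t\,\Psi_t(z)^{-1}A(q;z)\,\Psi_t(z)\,\Gamma_t^{-1}.$$

*(iii) (Energy). $\operatorname{Re}\operatorname{tr}(q_{12}q_{23}q_{31})=\operatorname{Re}\sum\lambda^3$, where the sum runs over the eigenvalues of $K$ with algebraic multiplicity.*

By (i), every eigenvalue solves $\dot\lambda=\lambda^2$. Let $K_\rho$ be the operator built from the normalized weights $\Theta(s)$. Then (2.2) and (iii) give the closed system

$$\partial_s\lambda=\lambda^2-E\lambda,\qquad E=\sum_{\rho\ne\rho_{\sf triv}}\frac{d_\rho}{n}\operatorname{Re}\sum_{\lambda\in\operatorname{spec}K_\rho}\lambda^3 .$$

Up to scaling, this is the magnitude equation that He et al. (2026b) derive for aligned Abelian neurons. An arbitrary neuron obeys it too, with countably many complex "magnitudes".

**Theorem 4.2.** *Let $\Theta(0)$ be any initialization with $\Lambda:=\max_\rho\Lambda(q_\rho)>0$. Then $\Theta(s)$ converges to a limit $\Theta(\infty)$, and the following hold.*

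*(i) (Winner). The limit is supported exactly on the non-trivial irreps with $\Lambda(q_\rho)=\Lambda$.*

*(ii) (Feature). For such $\rho$, the eigenvalue $\Lambda$ of $K(q_\rho)$ is semisimple. Its eigenspace has a basis whose first readouts are orthonormal. Arrange the three readouts of this basis as the columns of $U_1,U_2,U_3$. These matrices are isometries, and*

$$\rho(\theta^1(\infty))=\kappa\,U_1U_2^*,\qquad\rho(\theta^2(\infty))=\kappa\,U_2U_3^*,\qquad\rho(\xi(\infty))=\kappa\,U_1U_3^*,$$

*where $\kappa>0$ is a common normalizing constant.*

*(iii) (Generic Case). Under random initialization, almost surely $\Lambda>0$, a single block $\check\rho$ attains it, and the limit has rank one over $\mathbb K$.*

- **Discussion of (ii).** The learned rank is the multiplicity of the ticket. The readout is conserved along the flow, so the final feature is already encoded in the eigenfunction at time zero.
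- **Discussion of (iii).** When $\mathbb K=\mathbb H$, the complex rank is two. The rank-one statement of He et al. (2026b) must be read over $\mathbb K$ in this case. For example, the coefficient of a real function on $Q_8$ at the two-dimensional irrep is either zero or invertible.

### 4.2 When a Neuron Learns

**Theorem 4.3.** *For every $\delta>0$ there is a constant $C_\delta$ such that, for every finite group, with probability at least $1-\delta$ over the random initialization,*

$$|\Theta(s)-\Theta(\infty)|\le\exp\big(-(s-C_\delta)/\sqrt{w_{\check\rho}}\big)\qquad\text{for all }s\ge C_\delta .$$

To describe the sharp time, let $\mathsf c$ be a triple of free circular elements of variance one in a $C^*$-algebra with trace $\tau$. Let $\mathsf c(t)$, for $0\le t<T_*$, be the maximal solution of (2.3) starting at $\mathsf c$. Put

$$r_*(t)=\tau\big(\mathsf c_{12}(t)^*\mathsf c_{12}(t)\big)^{1/2},\qquad s_*=\int_0^{T_*}r_*(t)\,dt .$$

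**Theorem 4.4.** *We have $0<s_*<\infty$. Consider a sequence of groups such that $\sum_{\rho\ne\rho_{\sf triv}}e^{-\varepsilon d_\rho}\to0$ for every $\varepsilon>0$. Under random initialization, for each layer $\nu$ and each fixed $s$,*

$$\langle\nu(s),\nu(\infty)\rangle\ \longrightarrow\ \begin{cases}0,&s<s_*,\\1,&s>s_*,\end{cases}\qquad\text{in probability.}$$

Liebeck and Shalev (2005) prove that $\sum_{\rho\neq\rho_{\sf triv}}d_\rho^{-2}\to0$ along the non-Abelian finite simple groups. So the theorem covers all of them, and alternating groups and groups of Lie type share the same learning time.

### 4.3 Proof Sketch

**Step 1: Linearization (§A).** Equation (2.3) is a Lax equation for $A(q;z)$. Multiplication by a suitable matrix function conjugates $\bar\partial-tA(q)\mathbf 1_{\mathsf D}$ to $\bar\partial$, and it fixes the readout.

**Step 2: Blow-up Profile (§B).** Differentiating (2.3) once more gives an equation with a convex leading potential. The maximum principle then shows that large singular vectors barely move. The resulting constants do not depend on the dimension.

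**Step 3: Repulsion (§C).** Convergence is slow only if several singular values blow up almost together. A Gaussian integration by parts shows that this is unlikely, even though the flow is far from linear.

**Step 4: Assembly (§D).** Repulsion makes the integral $\int r\,dt$ bounded up to the moment when one direction dominates. Strong convergence of random matrices identifies its limit.

> **Takeaway.** Stage I selects the top positive eigenvalue of an operator that is linear in the initialization. The selection takes a bounded time on every group, and the same time on all large non-Abelian simple groups.

## 5 Conclusion

The lottery ticket of an aligned Abelian neuron is the simplest case of a spectral invariant that every neuron possesses. This invariant determines the winning irrep, the rank and the limiting weights. Repulsion between blow-up times then bounds the learning time uniformly over groups. We have no closed form for $s_*$, and we do not determine the width of the cutoff window. It also remains open what survives once the logits are large enough for the neurons to interact.

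## A Proof of Theorem 4.1: Exact Solution

**Step 1: The Lax Equation.** Write $A_t=A(q(t);z)$ and $K_t=K(q(t))$. Multiplying out the blocks shows that (2.3) is equivalent to $\dot A=[A,P]$, where

$$P=\begin{pmatrix}0&0&zq_{13}\\0&0&(1-z)q_{23}\\q_{31}&q_{32}&0\end{pmatrix}.$$

For instance, the $(1,2)$ block of $[A,P]$ is $(z(1-z)+z^2)q_{13}q_{32}=z\dot q_{12}$. Put $N=P+hA$. Then $\dot A=[A,N]$ and $\bar\partial N=A\mathbf 1_{\mathsf D}$. Outside the disc,

$$N=\begin{pmatrix}0&q_{12}&q_{13}\\(1-1/z)q_{21}&0&0\\q_{31}/z&0&0\end{pmatrix}.$$

Thus $N$ is bounded, Lipschitz and traceless, and it is holomorphic near $\infty$. Its first block row vanishes at $z=0$, its second at $z=1$, and its third at $z=\infty$.

**Step 2: The Conjugation.** For $t<T=T(q)$, solve $\dot F_t=-NF_t$ with $F_0=I$, pointwise in $z$. Then $F_t$ is bounded and Lipschitz, $\det F_t=1$, and $A_t=F_tA_0F_t^{-1}$. Moreover,

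$$\partial_t(F^{-1}\bar\partial F)=-F^{-1}(\bar\partial N)F=-A_0\mathbf 1_{\mathsf D}.$$

Integrating in $t$ gives, for every $\psi$,

$$\bar\partial(F_t\psi)=F_t\big(\bar\partial\psi-tA_0\psi\mathbf 1_{\mathsf D}\big).\tag{A.1}$$

The first block row of $F_t(0)$, the second of $F_t(1)$ and the third of $F_t(\infty)$ remain those of $I$. Therefore

$$\operatorname{ev}(F_t\psi)=\operatorname{ev}\psi.\tag{A.2}$$

If $\psi=tK\psi$, then by (A.1) the function $F_t\psi$ is entire and vanishes at infinity, so $\psi=0$. Hence $1-tK$ is invertible.

Next let $\psi=K(1-tK)^{-1}f$, so that $\bar\partial\psi=A_0(f+t\psi)\mathbf 1_{\mathsf D}$. By (A.1), $\bar\partial(F_t\psi)=A_tF_tf\,\mathbf 1_{\mathsf D}$. This means that

$$K_t=F_t\,K(1-tK)^{-1}F_t^{-1}.\tag{A.3}$$

Applying (A.1) to $\Psi=F_t^{-1}F_t(\infty)$ shows that $\Psi=I+tK\Psi$, so $\Psi=\Psi_t$. We evaluate the three constant rows in the identity $F_t(\infty)=F_t(z)\Psi_t(z)$ and obtain $F_t(\infty)=\Gamma_t$. This proves (ii).

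**Step 3: Blow-up Is an Eigenvalue.** It remains, for (i), to show that $1-TK$ is singular when $T<\infty$. Suppose it is invertible. Then $\Psi_t=I+tKI+t^2K^2\Psi_t$ is bounded uniformly in $z$ and in $t<T$. Since $\det\Psi_t=1$, so is $\Psi_t^{-1}$. By (ii), the quantity

$$\operatorname{tr}\big(A_t(0)A_t(1)\big)=-\|q_{12}(t)\|_{\rm F}^2$$

stays bounded. The three squared Frobenius norms differ by constants, so $q(t)$ is bounded. This contradicts $T<\infty$.

**Step 4: The Energy.** Expanding in blocks gives

$$\operatorname{tr}K^3=c_1\operatorname{tr}(q_{12}q_{23}q_{31})+c_2\operatorname{tr}(q_{13}q_{32}q_{21}),$$

with universal constants $c_1,c_2$. They are real, because $\mathcal C$ and multiplication by real polynomials commute with the map $f\mapsto\overline{f(\bar z)}$. Lemma 3.1 gives $c_1+c_2=1$. The two traces are complex conjugates, so (iii) follows from Lidskii's theorem. ∎

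## B Blow-up Estimates and Proof of Theorem 4.2

The lemmas in this appendix hold over each $\mathbb K$. Let $b\ge\|q\|$ be positive and $T=T(q)$. Put $\ell(t)=1/(T-t)$, with $\ell=0$ if $T=\infty$. Define

$$H=\begin{pmatrix}0&q_{12}\\q_{21}&0\end{pmatrix},\qquad\mu=\operatorname{diag}\big(q_{12}q_{21}-q_{13}q_{31},\ q_{21}q_{12}-q_{23}q_{32}\big).$$

The eigenvalues of $H$ are $\pm\sigma_j$, where $\sigma_j=\sigma_j(q_{12}(t))$. By (2.3), $\mu$ is conserved, $\|\mu\|\le b^2$, and

$$\ddot H=2H^3-\mu H-H\mu.\tag{B.1}$$

Every statement about $q_{12}$ also holds for the other two layers, because (2.3) is symmetric in the indices.

### B.1 Comparison with the Scalar Flow

**Lemma B.1.** *For $t<T$, we have $|\sigma_1-\ell|\le b$ and $\ell\le\|q(t)\|\le\ell+2b$.*

*Proof.* Since $\|\dot q\|\le\|q\|^2$, the function $1/\|q(t)\|$ is $1$-Lipschitz. This gives $\|q(t)\|\ge\ell$. By conservation of $\mu$, the norms of $q_{13}$ and $q_{23}$ are within $b$ of $\sigma_1$. It remains to prove $\sigma_1\le\ell+b$.

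Take $T'<T$ and put $\ell'=1/(T'-t)$, so that $\ddot\ell'=2\ell'^3$. If $\sigma_1-\ell'$ exceeds $b$ somewhere on $[0,T')$, then it has an interior maximum larger than $b$. Let $v$ be a unit top eigenvector of $H$ at that time. Then $\langle v,Hv\rangle-\ell'$ also has a local maximum there, so (B.1) gives $\sigma_1(\sigma_1^2-b^2)\le\ell'^3$. This is impossible when $\sigma_1>\ell'+b$. Now let $T'\uparrow T$. ∎

**Lemma B.2.** *Let $T'\ge1/b$, $\ell'=1/(T'-t)$ and $t_1<\min(T,T')$. For a fixed unit vector $u$, put $e(t)=(H(t)-\ell'(t))u$. Then*

$$|e(t)|\le4b+|e(t_1)|\sqrt{\ell'(t)/\ell'(t_1)}\qquad\text{for }0\le t\le t_1.$$

*In particular, if $H(t_1)u=\sigma u$ with $\sigma>0$, then $|e|\le4b$ on $[0,t_1]$ for the choice $T'=t_1+1/\sigma$.*

*Proof.* By (B.1),

$$\ddot e=2(H^2+\ell'H+\ell'^2)e-\mu(e+\ell'u)-H\mu u .$$

Put $Y=|He|+\ell'|e|$, and note that $|e|^2=\langle u,(H-\ell')e\rangle\le Y$. Since $2(H^2+\ell'H+\ell'^2)\succeq H^2+\ell'^2$, we get

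$$\operatorname{Re}\langle e,\ddot e\rangle\ge|He|^2+\ell'^2|e|^2-2b^2Y.$$

Wherever $|e|\ge4b$, we have $2b^2Y\le Y^2/8\le\frac14(|He|^2+\ell'^2|e|^2)$. At such times, therefore, $\partial_t^2|e|\ge\frac34\ell'^2|e|$.

The function $y=|e(t_1)|\sqrt{\ell'/\ell'(t_1)}$ solves $\ddot y=\frac34\ell'^2y$. The difference $|e|-4b-y$ is negative at $0$ and at $t_1$, and it is strictly convex wherever it is positive. So it is never positive.

For the last claim, $1/\sigma\ge1/\|q(t_1)\|\ge1/b-t_1$, so $T'\ge1/b$. ∎

**Lemma B.3.** *If $T<\infty$, then there are isometries $U_1,U_2,U_3$ of a common rank $k\ge1$ such that $q_{ij}(t)=\ell(t)U_iU_j^*+O(1)$. If the second singular values of all three layers stay below some $L\ge b$, then $k=1$ and the error is at most $CL$.*

*Proof.* Let $k$ be the number of unbounded $\sigma_j$. Choose times along which $\sigma_k\to\infty$ and the top $k$ eigenvectors of $H$ converge. Their limits are the columns of $\frac1{\sqrt2}\binom{U_1}{U_2}$, for some isometries $U_1,U_2$. The associated times $T'$ tend to $T$. So Lemma B.2 gives $|(H(t)-\ell(t))u|\le4b$ for each such column $u$ and all $t<T$. Consequently,

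$$q_{12}=\ell U_1U_2^*+Q+O(\sqrt k\,b),\qquad Q=(1-U_1U_1^*)\,q_{12}\,(1-U_2U_2^*).$$

Weyl's inequality gives $\min(\ell,\|Q\|)\le\sigma_{k+1}+C\sqrt k\,b$, where $\sigma_{k+1}=0$ if $k$ is the matrix size. Since $\|Q\|\le\ell+b$, it follows that $\|Q\|\le\sigma_{k+1}+C\sqrt k\,b$.

The same argument applies to each layer. So $q_{ij}=\ell W_{ij}+O(1)$ with partial isometries $W_{ij}$, and the error obeys the stated bound. Integrating (2.3) gives $W_{ij}=W_{ik}W_{kj}$. Conservation of $\mu$ gives $W_{13}W_{31}=U_1U_1^*$. Hence $U_3=W_{31}U_1$ is an isometry, $W_{31}=U_3U_1^*$, and $W_{32}=W_{31}W_{12}=U_3U_2^*$. ∎

### B.2 Stability

Let $\mathcal L_t$ be the derivative of the map $q\mapsto q(t)$.

**Lemma B.4.** *Let $b,T_0\ge1$ and $T\le T_0$. Let $q'=q+V$ with $\|q'\|\le b$, and put $B=T_0^2e^{4bT_0}$.*

*(a) $\|\mathcal L_tV\|\le B\ell^2\|V\|$.*

*(b) If $4B^2\ell(t)\|V\|<1$, then $q'(t)$ exists, and $\|q'(t)-q(t)-\mathcal L_tV\|\le4B^3\ell^3\|V\|^2$.*

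*(c) If $\|V\|<(2B)^{-4}$, then $|T(q')-T|\le8B\|V\|$.*

*Proof.* The linearized vector field has norm at most $2\|q(t)\|\le2\ell+4b$. This holds for both the operator norm and the Frobenius norm on triples. Hence its propagator between times $t'\le t$, in either direction, has norm at most

$$e^{4b(t-t')}\,\ell(t)^2/\ell(t')^2.\tag{B.2}$$

This proves (a).

The difference $\Delta=q'(t)-q(t)$ solves the linearized equation with a forcing term of norm at most $\|\Delta\|^2$. As long as $\|\Delta\|\le2B\ell^2\|V\|$, Duhamel's formula bounds $\|\Delta-\mathcal L_tV\|$ by $4B^3\ell^3\|V\|^2$, which is less than $B\ell^2\|V\|$. A continuity argument proves (b).

For (c), take the time at which $\ell=R:=\|V\|^{-1/2}$. There $\|\Delta\|\le2B$. By Lemma B.1, the function $1/(T(q')-t)$ is then within $4B\le R/2$ of $R$. Taking reciprocals gives the claim. ∎

### B.3 Proof of Theorem 4.2(i) and (ii)

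We work over $\mathbb C$. By Theorem 4.1, $X$ blows up at $T=1/\Lambda$, and it does so exactly in the irreps with $\Lambda(q_\rho)=\Lambda$. All other coefficients stay bounded. Lemma B.3 gives $r\sim\ell/\kappa$ for some $\kappa>0$. Thus $s(t)\to\infty$, and $\Theta$ converges to a limit with coefficients $\kappa U_iU_j^*$. This proves (i). It remains to identify the $U_i$.

Fix a winning irrep, and let $\mathcal V$ be the generalized eigenspace of $K$ at $\Lambda$. By Lemma B.3, the operators $\tilde K_t=(T-t)K_t$ converge in norm to the operator of Lemma 3.1. By (A.3), the spectrum of $\tilde K_t$ consists of the point $1$, with generalized eigenspace $F_t\mathcal V$, and of a set that shrinks to $0$. The Riesz projections at $1$ converge. Hence $F_t\mathcal V\to\mathcal V_*$, and the restriction of $\tilde K_t$ to $F_t\mathcal V$ tends to the identity.

The bounded maps $\operatorname{ev}\circ\tilde K_t^2$ also converge in norm. So the readout on $F_t\mathcal V$ converges to the isomorphism of Lemma 3.1. But by (A.2), the image $\operatorname{ev}(F_t\mathcal V)=\operatorname{ev}(\mathcal V)$ does not depend on $t$. Therefore the readout maps $\mathcal V$ isomorphically onto $\{(U_1\zeta,U_2\zeta,U_3\zeta)\}$. Moreover, $F_t|_{\mathcal V}$ is bounded above and below as $t\to T$.

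By (A.3), the operator $(T-t)K(1-tK)^{-1}$ is then bounded on $\mathcal V$, which excludes Jordan blocks. Finally, a basis with orthonormal first readouts corresponds to an orthonormal basis of vectors $\zeta$. It recovers the $U_i$ up to a common unitary factor, and this factor cancels in $U_iU_j^*$. ∎

## C Repulsion of Blow-up Times

A *Gaussian triple* in $M_m(\mathbb K)^3$ has independent centered real coordinates of variance $1/(\beta m)$. It satisfies the standard bound $\mathbb P(\|q\|>x)\le Ce^{-cx^2}$, uniformly in $m$.

**Lemma C.1.** *For a Gaussian triple, $T(q)$ is almost surely finite and has a density bounded by $Cm$.*

*Proof.* If $T=\infty$, the forward orbit is bounded, by Lemma B.1. The points whose forward orbit stays in a given ball form a forward-invariant set of finite volume. The vector field (2.3) is divergence-free, so almost all of these points are recurrent. A recurrent point of a gradient flow is an equilibrium, and the equilibria form a null set.

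For the density, write $q=\chi q^\circ$, where $\chi$ is the radius normalized by $\mathbb E\chi^2=1$ and $q^\circ$ is independent of $\chi$. By homogeneity, $T(q)=T(q^\circ)/\chi$. The density of $1/\chi$ is at most $Cm$. Also $1/T(q^\circ)\le\|q^\circ\|$, which has bounded mean. ∎

The next lemma shows that the initial data can couple any two nearly leading singular directions at the maximal rate. Let $\mathcal H_t(V)$ be the derivative of $H(t)$ in the direction $V$ of the initial data.

**Lemma C.2.** *There is an absolute constant $C_0$ with the following property. Let $b,T_0,B$ and $q$ be as in Lemma B.4, and let $\ell(t_*)=R\ge R_0:=C_0b^2$. Let $v=\frac1{\sqrt2}\binom xy$ and $v'=\frac1{\sqrt2}\binom{x'}{y'}$, with unit vectors $x\perp x'$ and $y\perp y'$. Suppose that $|(H(t_*)-R)v|$ and $|(H(t_*)-R)v'|$ are at most $\sqrt R$. Then some $V$ with $\|V\|_{\rm F}=1$ satisfies*

$$\operatorname{Re}\langle v,\mathcal H_{t_*}(V)v'\rangle\ge R^2/(12BR_0^4).$$

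*Proof.* Define $t_0$ by $\ell(t_0)=R_0$. Consider the solution of the linearized flow with $\delta q_{12}=xy'^*$ and $\delta q_{13}=\delta q_{23}=0$ at time $t_0$. By (B.2), its value at time $0$ has Frobenius norm at most $BR_0^2$. The function $\eta=\operatorname{Re}\langle v,\delta H\,v'\rangle$ satisfies $\eta(t_0)=\frac12$ and $\dot\eta(t_0)=0$. It suffices to show that $\eta(t_*)\ge\frac1{12}(R/R_0)^2$.

On $[t_0,t_*]$, Lemma B.2 bounds $|(H-\ell)v|$ and $|(H-\ell)v'|$ by $4b+\sqrt\ell\le2\sqrt\ell$. By (B.2), $\|\delta H\|\le2(\ell/R_0)^2$. The conserved variation $\delta\mu$ equals $H\,\delta H+\delta H\,H$ at time $t_0$. Hence $\|\delta\mu\|\le4R_0$ and $\operatorname{Re}\langle v,\delta\mu\,v'\rangle=R_0+O(\sqrt{R_0})$.

Linearizing (B.1) gives

$$\delta\ddot H=2(H^2\delta H+H\delta HH+\delta HH^2)-\mu\,\delta H-\delta H\mu-\delta\mu\,H-H\delta\mu .$$

We pair this with $v$ and $v'$ and use the bounds above:

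$$\ddot\eta=6\ell^2\eta-2R_0\ell+f,\qquad|f|\le C\ell^{7/2}R_0^{-2}.$$

For $f=0$, the solution is $\frac16(\ell/R_0)^2+\frac13R_0/\ell$. The homogeneous solutions are $\ell^2$ and $\ell^{-3}$. So $f$ contributes

$$\frac15\int_{t_0}^t\big[\ell(t)^2\ell(t')^{-3}-\ell(t)^{-3}\ell(t')^2\big]f(t')\,dt',$$

which is at most $C(\ell/R_0)^2R_0^{-1/2}$ in absolute value. Taking $C_0$ large completes the proof. ∎

Let $\mathcal N(q,L)$ be the number of indices $j\ge2$ with $\sup_{t<T(q)}\sigma_j(q_{12}(t))>L$.

**Proposition C.3.** *Fix $T_0\ge1$. For a Gaussian triple $q$ and $L\ge1$, let $\bar{\mathcal N}$ be the maximum of $\mathcal N(q',L)$ over all $q'$ with $\|q'-q\|<1/L$ and $T(q')\le T_0$. Set $\bar{\mathcal N}=0$ if there is no such $q'$. Then $\mathbb E\bar{\mathcal N}\le CmL^{-1/7}$, where $C$ depends only on $T_0$.*

*Proof.* We may assume that $L$ is large. Put $R=\sqrt L$, $\epsilon=R^{-5/3}$ and $b=(\log R)^{2/3}$. The constants $B$ and $R_0$, formed with $T_0+1$, are then $R^{o(1)}$ uniformly in $m$.

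Write $q=q^0+\epsilon Z$, where $q^0/\sqrt{1-\epsilon^2}$ and $Z$ are independent Gaussian triples. Outside an event of probability $1/R$, we have $\|q^0\|\le b/2$ and $\|Z\|\le b$. The exceptional event contributes at most $m/R$ to the expectation. We condition on $q^0$. By Lemma B.4(c), we may assume that $T(q^0)\le T_0+1$, since otherwise no $q'$ qualifies.

**Step 1: Reduction to a Linear Model.** Let $t_*=T(q^0)-1/R$. Let $H^0$ and $\mathcal H=\mathcal H_{t_*}$ refer to the solution from $q^0$. Define

$$Y=H^0(t_*)+\epsilon\,\mathcal H(Z),$$

with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ and eigenvectors $v_j$. Let $H'$ refer to the solution from an admissible $q'$. Lemma B.4 gives

$$\|\epsilon\mathcal H(Z)\|\le R^{1/3+o(1)},\qquad\|H'(t_*)-Y\|\le R^{o(1)}.\tag{C.1}$$

In particular, $\ell_*:=1/(T(q')-t_*)$ equals $(1+o(1))R$.

Suppose that $\mathcal N(q',L)=k-1\ge1$. Then at some time $t_1>t_*$, the matrix $H'$ has $k$ orthonormal eigenvectors $u_j$ with eigenvalues above $L$. Their times $T'$ in Lemma B.2 are within $2/L$ of $T(q')$, by Lemma B.1. So the corresponding values $\ell'(t_*)$ are within $3$ of $\ell_*$, and

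$$|(H'(t_*)-\ell_*)u_j|\le5b.$$

Let $\Pi$ be the spectral projection of $H'(t_*)$ onto $[\ell_*-10b,\ell_*+10b]$. Then $|\Pi u_j|^2\ge3/4$ for each $j$. So $\Pi$ has rank at least $3k/4\ge1+(k-1)/2$. The top eigenvalue of $H'(t_*)$ is at most $\ell_*+b$. By (C.1) and Weyl's inequality,

$$\bar{\mathcal N}\le2J,\qquad J:=\#\{j\ge2:\gamma_1-\gamma_j\le R^{1/100}\}.$$

**Step 2: Integration by Parts.** The function $\varphi(Z)=\gamma_1$ is convex and Lipschitz. Its distributional Laplacian is therefore a nonnegative measure. Let $\mathcal O$ be the open set on which $\gamma_1$ is simple. On $\mathcal O$, second-order perturbation theory gives

$$\Delta\varphi=2\epsilon^2\sum_{j\ge2}\frac{\sum_V|\langle v_j,\mathcal H(V)v_1\rangle|^2}{\gamma_1-\gamma_j},$$

where $V$ runs over a real orthonormal basis of triples. Gaussian integration by parts and Lemma B.4(a) give

$$\mathbb E[\Delta\varphi;\,\mathcal O]\le\beta m\,\mathbb E[Z\cdot\nabla\varphi]\le\beta m\,\epsilon\,\mathbb E\|\mathcal H(Z)\|\le m\,\epsilon R^{2+o(1)}.\tag{C.2}$$

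Now let $\|Z\|\le b$, and let $j$ be counted by $J$. By (C.1) and Lemma B.1, the vectors $v_1$ and $v_j$ satisfy the hypotheses of Lemma C.2 for $q^0$. Their halves are orthogonal because they are singular vectors. So the numerator of the $j$-th term is at least $R^{4-o(1)}$.

If $\gamma_1=\gamma_2$, the same lemma gives a direction $V$ for which $\mathcal H(V)$ is not scalar on the top eigenspace. Then $\varphi$ is not differentiable at $Z$, which happens only on a null set. Hence, almost everywhere on $\{\|Z\|\le b\}$,

$$\Delta\varphi\ge\epsilon^2R^{4-1/100-o(1)}J.$$

Comparison with (C.2) yields $\mathbb E[J;\|Z\|\le b]\le mR^{-1/3+1/100+o(1)}\le mL^{-1/7}$. ∎

**Proof of Theorem 4.2(iii).** Let the three layers have independent $N(0,1/n)$ entries. By (2.4), the blocks are then independent Gaussian triples. By Lemma C.1, their blow-up times are almost surely finite and distinct. Letting $L\to\infty$ and then $T_0\to\infty$ in Proposition C.3 shows that $k=1$ in Lemma B.3, almost surely. Under spherical initialization, the joint law of the non-trivial blocks is absolutely continuous. So the same conclusions hold there. ∎

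## D Proofs of Theorems 4.3 and 4.4

### D.1 The Free Limit

We use the strong convergence theorem of Haagerup and Thorbjørnsen (2005) for $\mathbb K=\mathbb C$, and of Schultz (2005) for $\mathbb K=\mathbb R,\mathbb H$, together with the usual convergence of moments. For a Gaussian triple $q$ and any $*$-polynomial $p$ with real coefficients, these give

$$\|p(q)\|\to\|p(\mathsf c)\|,\qquad m^{-1}\|p(q)\|_{\rm F}^2\to\tau\big(p(\mathsf c)^*p(\mathsf c)\big)$$

in probability as $m\to\infty$.

**Lemma D.1.** *We have $T_*<\infty$ and $r_*\ge1$. Given $t_1<T_*$ and $\eta>0$, there are $C,c>0$ such that the following holds with probability at least $1-Ce^{-cm}$ for a Gaussian triple $q$. For every $q'$ with $\|q'-q\|\le c$, the solution exists on $[0,t_1]$, and on this interval*

$$\big|\,\|q'(t)\|-\|\mathsf c(t)\|\,\big|\le\eta,\qquad\big|\,m^{-1/2}\|q'_{12}(t)\|_{\rm F}-r_*(t)\big|\le\eta .$$

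*Consequently, $T(q)\to T_*$ in probability as $m\to\infty$.*

*Proof.* Let $E_*=\operatorname{Re}\tau(\mathsf c_{12}\mathsf c_{23}\mathsf c_{31})$ along the free solution. Then $\dot r_*=E_*/r_*$. By Cauchy–Schwarz,

$$\dot E_*=\sum_{i<j}\tau(\dot{\mathsf c}_{ij}^*\dot{\mathsf c}_{ij})\ge3E_*^2/r_*^2 .$$

It follows that $1/r_*$ is concave. Since $E_*(0)=0$ and $\dot E_*(0)=3$, it is also strictly decreasing. Thus $T_*<\infty$ and $r_*\ge1$.

Approximate $\mathsf c(t)$ in $C^1[0,t_1]$ by a path $p(t,\mathsf c)$ that is polynomial in $t$ and in the generators, with $p(0,\mathsf c)=\mathsf c$. Its residual in (2.3) is again a polynomial, and has arbitrarily small norm. Strong convergence transfers the norms of the path and of the residual to $p(t,q)$.

On $\{\|q\|\le10\}$, these norms are Lipschitz functions of $q$, with constants independent of $m$. Gaussian concentration, applied on a finite net of times, therefore gives failure probability $Ce^{-cm}$. Grönwall's inequality then keeps $q'(t)$ close to $p(t,q)$.

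For the last claim, Lemma B.1 gives $0<T(q)-t_1\le1/(\|q(t_1)\|-2\|q\|)$ whenever the denominator is positive. Moreover, $\|\mathsf c(t_1)\|\to\infty$ as $t_1\to T_*$. ∎

### D.2 Proof of Theorem 4.3

We first take $n$ large in terms of $\delta$. Let $T_\rho$ be the blow-up time of block $\rho$. Put $T=\min_\rho T_\rho$, $\ell=1/(T-t)$ and $b_\rho=\|q_\rho\|$.

**Step 1: Coupling.** Obtain $\Theta(0)$ by normalizing three vectors with $N(0,1/n)$ entries. Denote the blocks of these vectors by $\tilde q_\rho$, and their blow-up times by $\tilde T_\rho$. With probability $1-o(1)$, every block satisfies

$$\|\tilde q_\rho\|\le C\sqrt{\log n},\qquad\|q_\rho-\tilde q_\rho\|\le n^{-1/3},\qquad b_\rho\le2\|\tilde q_\rho\|.\tag{D.1}$$

By Lemmas C.1 and D.1, the blow-up times of Gaussian triples of all sizes form a tight family. Choose $T_0=T_0(\delta)$ such that any one block has $\tilde T_\rho\le T_0-1$ with probability at least $1-\delta/4$.

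On (D.1), Lemma B.4(c) applies with $B=n^{o(1)}$. It gives $|T_\rho-\tilde T_\rho|\le n^{-1/4}$ whenever either time is at most $T_0+2$. From now on we work on the event that (D.1) holds and $T\le T_0$.

**Step 2: The Weight of Large Singular Values.** Define the nonincreasing function

$$\alpha(L)=\sum_{\text{blocks}}w_\rho\,\#\Big\{j:\sup_{t<T}\sigma_j(q_{\rho,12}(t))>L\Big\}\le1 .$$

Let $2\le L\le n^{1/4}$. Suppose that a block with $\|\tilde q_\rho\|\le L/4$ contributes to $\alpha(L)$. Then $T_\rho\le T+2/L$, by Lemma B.1. Apart from the winner's top singular value, every contribution is therefore of one of three kinds.

- The block has $\|\tilde q_\rho\|>L/4$. The expected number of such indices is at most $Cm_\rho e^{-cL^2}$.
- The index is $j\ge2$ and $T_\rho\le T_0+1$. By Proposition C.3, the expected number is at most $Cm_\rho L^{-1/7}$.
- The index is $j=1$ and $\rho$ loses. Then $|\tilde T_\rho-\min_{\rho'\ne\rho}\tilde T_{\rho'}|\le4/L$. By independence and Lemma C.1, this has probability at most $Cm_\rho/L$.

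Since $\sum w_\rho m_\rho\le1$, we obtain $\alpha(L)\le2n^{-1/2}+\bar\alpha(L)$ with $\mathbb E\bar\alpha(L)\le C_\delta L^{-1/7}$. Apply Markov's inequality to the sum of $L^{1/8}\bar\alpha(L)$ over dyadic $L\in[2,n^{1/4}]$, and to $\sum w_\rho m_\rho\|\tilde q_\rho\|^2$. Outside a further event of probability $\delta/4$,

$$\alpha(L)\le C_\delta\big(L^{-1/8}+n^{-1/32}\big)\quad\text{for all }L>0,\qquad\sum w_\rho m_\rho b_\rho^2\le C_\delta .$$

By Lemma B.1, every singular value in block $\rho$ is at most $\ell+b_\rho$. So (2.4) gives

$$r^2\le1+2\sum w_\rho m_\rho b_\rho^2+4\int_0^\ell L\,\alpha(L)\,dL\le C_\delta\big(1+\ell^{15/8}+n^{-1/32}\ell^2\big).$$

Let $S$ be the value of $s(t)$ when $\ell=R_1:=n^{37}$. Since $dt=d\ell/\ell^2$ and $\ell\ge1/T_0$, integration gives

$$0\le S-s(t)\le C_\delta\big((T-t)^{1/16}+n^{-1/64}\log n\big)\qquad\text{whenever }\ell(t)\le R_1.\tag{D.2}$$

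In particular, $S\le C_\delta$.

**Step 3: A Single Direction Remains.** Put $L_1=n^{35}$. Consider the event that $T\le T_0$ and that, in some layer, a singular value other than the winner's top one exceeds $L_1$ before time $T$. For the unnormalized Gaussian initialization, the three estimates of Step 2 apply at every $L$. They bound the probability of this event by $C_\delta\sum m_\rho L_1^{-1/7}\le C_\delta n^{-4}$.

The non-constant part $x$ of a uniform point on the sphere has density $\Gamma(n/2)\pi^{-n/2}(1-|x|^2)^{-1/2}$. By Stirling's formula, this is at most $C(1-|x|^2)^{-1/2}$ times the Gaussian density. Also $(1-|x|^2)^{1/2}\ge1/n$ with probability $1-O(n^{-1/2})$. So under spherical initialization the event has probability at most $C_\delta n^3n^{-4}+O(n^{-1/2})=o(1)$.

Off this event, Lemma B.3 and (2.4) give, with $w=w_{\check\rho}$,

$$\big|X(t)-\sqrt w\,\ell\,\Theta(\infty)\big|\le CL_1,\qquad|r-\sqrt w\,\ell|\le CL_1.\tag{D.3}$$

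Recall that $w\ge1/n$. For $\ell\ge R_1$, it follows that

$$|\Theta-\Theta(\infty)|\le Cn^{-3/2}R_1/\ell,\qquad s-S\le\sqrt w\log(\ell/R_1)+Cn^{-2}.$$

Eliminating $\ell$ yields

$$|\Theta(s)-\Theta(\infty)|\le n^{-1}e^{-(s-S)/\sqrt w}\qquad\text{for all }s\ge S.\tag{D.4}$$

This proves the theorem for $n\ge n_0(\delta)$.

For each of the finitely many smaller groups, Theorem 4.2(iii) and Lemma B.3 give (D.3) almost surely, with a finite random $L_1$. Hence $\sup_s e^{s/\sqrt w}|\Theta(s)-\Theta(\infty)|$ is almost surely finite. Enlarging $C_\delta$ covers these groups. ∎

### D.3 Proof of Theorem 4.4

The hypothesis forces $n\to\infty$ and $\sum_\rho e^{-cm_\rho}\to0$ for every $c>0$. Fix $t_1<T_*$. By (D.1) and a union bound, the conclusion of Lemma D.1 holds in all blocks at once with probability tending to one. The trivial coefficient contributes $o(1)$ to (2.4). Therefore, in probability, $r\to r_*$ uniformly on $[0,t_1]$. Letting $t_1\to T_*$ and using Lemma B.1 also gives $T\to T_*$.

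Apply (D.2) with $\delta=1/2$ along any such sequence of groups, for instance the alternating groups. It bounds $\int_0^{t_1}r_*$ independently of $t_1$, so $s_*<\infty$. Also $s_*\ge T_*>0$. Now apply (D.2) at $t=t_1$ with arbitrary $\delta$, and let $t_1\to T_*$. This gives $S\to s_*$ in probability.

If $s>s_*$, then (D.4) shows that $|\Theta(s)-\Theta(\infty)|\to0$ in probability.

If $s<s_*$, choose $t_1<T_*$ with $\int_0^{t_1}r_*>s$. With probability tending to one, $s=s(t)$ for some $t\le t_1$. At that time $\|q_{\check\rho}(t)\|$ is bounded and $r(t)\ge1/2$. The limit has rank one over $\mathbb K$, so (2.4) gives

$$|\langle\nu(s),\nu(\infty)\rangle|\le\sqrt{w_{\check\rho}}\;\frac{\|q_{\check\rho}(t)\|}{r(t)}=O(n^{-1/4}).$$

This completes the proof. ∎
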